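# Quantum Speedups for Nonsmooth Convex Optimization without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The known worst-case quantum speedups over first-order methods for Lipschitz convex optimization come from averaging noise faster, and they vanish when the oracle is exact. For exact oracles, a speedup has been ruled out both in high dimension and at high accuracy. We prove that a polynomial speedup exists between these two regimes.

Our algorithm minimizes a $G$-Lipschitz convex function over a $d$-dimensional Euclidean ball of radius $R$ to error $\epsilon$ with $\tilde O(d^{1/3}GR/\epsilon+d^{2/3})$ quantum function evaluations. For $G=R=1$ and $d=\epsilon^{-2}$ this is $\tilde O(\epsilon^{-5/3})$, while classical algorithms need $\Omega(\epsilon^{-2})$ queries even with exact subgradients. For functions that are $1$-Lipschitz in the maximum norm, it takes $\tilde O(d^{2/3}/\epsilon)$ evaluations on the cube, against the classical $\Omega(d)$. In an arbitrary norm it takes $\tilde O(d^{5/6}/\epsilon)$.

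The algorithm follows a quantum particle confined to a shrinking sublevel set by a wall that retreats when it is hit too hard.

## 1 Introduction

This paper concerns the query complexity of the problem
$$
f^*=\min_{x\in\mathcal X}f(x) \tag{1}
$$
under the following hypothesis.

**Assumption 1.1.** The set $\mathcal X\subseteq\{x\in\mathbb R^d:\|x\|_2\le R\}$ is known, nonempty, closed and convex. The function $f:\mathbb R^d\to\mathbb R$ is convex. Each subgradient $g$ satisfies $\|g\|_2\le G$ and $\|g\|_1\le G_1$, where $G\le G_1\le\sqrt d\,G$.

The choice $G_1=\sqrt d\,G$ covers all $G$-Lipschitz convex functions. For this class, the better of subgradient descent and a cutting-plane method finds an $\epsilon$-optimal point with $\tilde O(\min\{(GR/\epsilon)^2,d\})$ first-order queries. No classical algorithm improves on this by more than logarithmic factors [1, 2].

Quantum algorithms have offered two kinds of gain. First, Jordan's algorithm [3] turns function values into gradients, so that quantum evaluation queries match the classical first-order rates [4, 5, 6]. Second, quantum mean estimation makes stochastic gradients cheaper to average, under bounded variance [7, 8] and under heavy tails [9].

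Neither gain reduces the cost of optimizing with exact gradients. For example, when the gradient noise has $p$-th moment at most $\sigma^p$, Luo, Liu, Allcock, Zhang and Lui [9, Theorem 5.3] obtain the bound
$$
\tilde O\Big(\sqrt d\,\frac{GR}{\epsilon}\Big(\frac{\sigma R}{\epsilon}\Big)^{\frac p{2(p-1)}}+\frac{G^2R^2}{\epsilon^2}\Big). \tag{2}
$$
Its second term is the classical one, and it is all that remains at $\sigma=0$.

There was good reason to regard this remaining cost as a barrier. Garg, Kothari, Netrapalli and Sherif [2] showed that quantum algorithms need $\Omega((GR/\epsilon)^2)$ queries once $d$ exceeds roughly $(GR/\epsilon)^4$. Childs [10] and Augustino et al. [11] recently proved lower bounds nearly linear in $d$ at accuracy $1/\mathrm{poly}(d)$. These results leave one basic question: *is there any regime in which a quantum algorithm beats the optimal classical first-order method on general convex functions with an exact oracle?*

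We answer yes. To our knowledge this is the first such speedup. Our contributions are as follows.

- We introduce quantum wall descent (`QWD`). For $G$-Lipschitz functions it solves (1) with $\tilde O(d^{1/3}GR/\epsilon+d^{2/3})$ evaluation queries (Theorem 4.1). This is polynomially below the classical first-order complexity whenever $d=(GR/\epsilon)^a$ with $3/2<a<3$.
- We obtain speedups on all $\ell_q$ balls with $q\ge2$. On the cube the speedup already occurs at constant accuracy. In every norm, constant accuracy needs a number of queries sublinear in $d$ (Corollary 4.2).
- We obtain sublinear-query linear optimization over well-rounded convex bodies given by a membership oracle (Corollary 4.3). We also show that the speedup survives heavy-tailed evaluation noise of inverse-polynomial scale (Corollary 4.4).

**Table 1.** Queries needed to minimize a convex function that is $1$-Lipschitz in a given norm over the unit ball of that norm. Logarithmic factors are omitted.

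| Norm | Classical first-order complexity, and best earlier quantum bound | This paper |
|---|---|---|
| $\ell_2$ | $\min\{d,\epsilon^{-2}\}$ | $d^{1/3}/\epsilon+d^{2/3}$ |
| $\ell_2$, with $d=\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-5/3}$ |
| $\ell_q$, fixed $q\ge2$ | $\min\{d,\epsilon^{-q}\}$ | $d^{\frac23-\frac2{3q}}/\epsilon+d^{\frac13+\frac2{3q}}$ |
| $\ell_\infty$ | $d$ | $d^{2/3}/\epsilon$ |
| worst-case norm | $d$ | $d^{5/6}/\epsilon$ |

We count queries only, and we do not claim that our exponents are optimal. Appendix A discusses the model.

## 2 Preliminaries

Logarithms have base $2$. The notation $\tilde O$ and $\tilde\Omega$ hides factors polylogarithmic in the problem parameters. Inner products are conjugate-linear in the first argument. A quantum algorithm may apply arbitrary input-independent unitaries between queries.

**Definition 2.1 (Classical first-order oracle).** A query at $x$ returns $f(x)$ and a subgradient of $f$ at $x$.

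**Definition 2.2 (Quantum evaluation oracle).** An $\eta$-accurate evaluation oracle is a unitary
$$|x\rangle|b\rangle\mapsto|x\rangle|b\oplus\tilde f(x)\rangle,\qquad |\tilde f(x)-f(x)|\le\eta .$$
Numbers are stored in fixed-point form. We define $\tilde f$ at real points by rounding, and include the rounding error in $\eta$.

**Definition 2.3 (Quantum stochastic evaluation oracle).** This is a unitary, available with its inverse, that acts as
$$|x\rangle|0\rangle\mapsto|x\rangle\sum_a\sqrt{\Pr[F(x;\xi)=a]}\,|a\rangle|\psi_{x,a}\rangle .$$
Here $\mathbb E F(x;\xi)=f(x)$ and $\mathbb E|F(x;\xi)-f(x)|^p\le\sigma^p$ for some $p\in(1,2]$.

The next two statements are known. Appendix B gives their short proofs. The first is the classical benchmark [1, 2].

**Proposition 2.4.** *Let $q\in[2,\infty]$ and $0<\epsilon<1/2$. Consider convex functions that are $1$-Lipschitz in $\ell_q$. A randomized algorithm that minimizes every such function over the unit $\ell_q$ ball to error $\epsilon$, with probability $2/3$, needs $\Omega(\min\{d,(2\epsilon)^{-q}\})$ classical first-order queries.*

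The second is the algorithmic half of the adversary bound for state conversion [12], in the form due to Belovs and Yolcu [13]; see also [14].

**Lemma 2.5.** *Let $\mathcal H$ and $\mathcal L$ be separable Hilbert spaces. Suppose each input $h$ comes with vectors $\tau_h\in\mathcal H$, $A_h\in\mathcal L$ and a unitary $O_h$ on $\mathcal L$, such that for all inputs $h,\hat h$,*
$$
\langle\tau_{\hat h},\tau_h\rangle+\langle A_{\hat h},A_h\rangle=1+\langle O_{\hat h}A_{\hat h},O_hA_h\rangle. \tag{3}
$$
*Then for every integer $M\ge1$ there is an algorithm that applies controlled $O_h$ exactly $M$ times and ends within distance $2\|A_h\|/\sqrt M$ of $e\otimes\tau_h$. The unit vector $e$ and all other operations are independent of $h$.*

## 3 Quantum Wall Descent

We first treat a normalized problem in which the target value is known.

**Problem 3.1.** Fix $T\ge2$ and $s>0$ such that $\nu:=\sqrt d/s\ge8\log(4T)$. The input is an infinitely differentiable convex function $h$ on $\mathbb R^d$ that tends to $+\infty$ at infinity and satisfies

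1. $\|\nabla h\|_2\le1$ everywhere;
2. $h\le2$ on $[-s,s]^d$;
3. $h(x^*)\le0$ for some unknown $x^*$ with $\|x^*\|_2\le1$.

Find $x$ with $h(x)\le400/T$.

None of our bounds depends on the higher derivatives of $h$.

### 3.1 The dynamics

Consider a particle of mass $\nu$ with position $w$, during the time interval $[1,T]$. We aim to keep $t\,h(w/t)$ below a constant, since $w/T$ is then a solution. Writing $x=w/t$, convexity gives
$$
(\partial_t+x^*\!\cdot\nabla_w)\big[t\,h(w/t)\big]=h(x)+\langle\nabla h(x),x^*-x\rangle\le h(x^*)\le0. \tag{4}
$$
An observer moving with velocity $x^*$ therefore sees the allowed region expand. In that frame, collisions with its boundary cannot raise the particle's energy.

A rigid wall would have to be as high as the total energy, which is of order $\nu$. That is too expensive to simulate. We use a wall that moves back by one step when the particle climbs it beyond a much lower height $\Lambda$. Set
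$$
k=\lceil\log(\nu T)\rceil,\qquad \Lambda=(4k^2\nu)^{1/3},\qquad \delta=\Lambda/\nu .
$$
The lower bound on $\nu$ gives $2k\le\nu$. Hence
$$
\Lambda\le\nu,\qquad \frac{k^2}{2\nu\delta^2}=\frac\Lambda8,\qquad 2^{-k}\Lambda^2\le\frac\nu T. \tag{5}
$$

Fix a smooth, nondecreasing, $1$-Lipschitz function $\phi$ that is the identity on $(-\infty,400]$ and constant on $[401,\infty)$. After $n$ retreats, the depth of the particle in the wall is
$$
v_n(t,w)=\frac{\phi(t\,h(w/t))-2}{\delta}-n .
$$
The potential $W$ and the retreat rate $\chi^2$, with $\chi>0$, are
$$
W(v)=\Lambda2^v,\qquad \chi(v)^2=\frac{W(v)}{1+2^{-kv}} .
$$
Put $Z=iW+\chi^2/2$, and write $W_n,\chi_n,Z_n$ for these functions evaluated at $v_n$. A retreat halves the potential: $W_{n+1}=W_n/2$.

We keep the state pure by recording the retreat times, as is standard for quantum jump processes [15]. A *record* is an increasing sequence $r=(t_1,\dots,t_n)$ in $(1,T)$, of length $|r|=n\ge0$. Records of each positive length carry Lebesgue measure, and the empty record has mass one. Let $\mathcal H=L^2(\text{records}\times\mathbb R^d)$.

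Let $\psi_0$ be the unit vector proportional to $\prod_j\cos^2(\pi w_j/(2s))$ on $[-s,s]^d$ and zero elsewhere. Define $\Psi_t\in\mathcal H$ as follows. The component $\Psi_t(r)\in L^2(\mathbb R^d)$ is zero before the last time in $r$. From then on, with $n=|r|$,
$$
\Psi_1(\emptyset)=\psi_0,\qquad
\partial_t\Psi_t(r)=\Big(\frac{i}{2\nu}\Delta-Z_n\Big)\Psi_t(r),\qquad
\Psi_t((r,t))=\chi_n\Psi_t(r). \tag{6}
$$
The last equation gives the initial value for the record $r$ extended by a retreat at time $t$. The dynamics depends on $h$ only through its values.

**Theorem 3.2.** *Each $\Psi_t$ is a unit vector. Measuring $w$ in $\Psi_T$ gives $h(w/T)\le400/T$ with probability at least $0.9$. Moreover,*
$$
\int_1^T\|W\Psi_t\|^2\,dt\le\Lambda^2T+32\nu, \tag{7}
$$
*where $W$ multiplies the component $r$ by $W_{|r|}$.*

The proof is in Appendix C.2.

**Remark 3.3.** The exponent $1/3$ comes from two constraints, stated here without logarithms. A retreat removes potential energy about $\Lambda$. It also localizes the particle to width $\delta$ across the wall, which adds kinetic energy about $1/(\nu\delta^2)$. This amount carries no extra factor of $d$, because only one Lipschitz function of the position is being measured. So we need $\Lambda\gtrsim1/(\nu\delta^2)$.

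The initial energy then pays for at most about $\nu/\Lambda$ retreats. They must move the wall by $O(1)$ in total, so we need $\nu\delta/\Lambda\lesssim1$. Both conditions hold at $\Lambda\approx\nu^{1/3}$.

### 3.2 From the dynamics to a query algorithm

The supremum of $W$ is enormous, so we need a simulation whose cost is governed by (7). Define
$$
\alpha=\frac{\Lambda-Z}{\Lambda+Z},\qquad
\beta=\frac{\sqrt{2\Lambda}\,\chi}{\Lambda+Z},\qquad
U(v)=\begin{pmatrix}\alpha(v)&-\overline{\beta(v)}\\ \beta(v)&\overline{\alpha(v)}\end{pmatrix}.
$$
This is the usual Cayley transform of a dissipative generator. The matrix is unitary because $|\Lambda+Z|^2-|\Lambda-Z|^2=2\Lambda\chi^2$.

On $\mathcal L=L^2([1,T];\mathcal H\otimes\mathbb C^2)$, let $O_h$ apply $U(v_{|r|}(t,w))$ to the qubit at each point $(t,r,w)$. This takes two queries, one to compute $h(w/t)$ and one to erase it. Appendix C.1 shows that (3) holds with
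$$
\tau_h=\Psi_T,\qquad A_h(t)=\Big(\frac{\Lambda+Z}{\sqrt{2\Lambda}}\,\Psi_t,\ 0\Big). \tag{8}
$$

**Algorithm 1: Quantum Wall Descent (`QWD`)**

1. Set $M=\lceil1600(2\Lambda T+24\nu/\Lambda)\rceil$.
2. Run the algorithm of Lemma 2.5 for the family (8), with $M$ applications of $O_h$.
3. Measure the position $w$ and output $w/T$.

**Theorem 3.4.** *Given evaluations of $h$ to accuracy $\eta_0=\delta/(80kTM)$, `QWD` solves Problem 3.1 with probability at least $2/3$. It makes*
$$2M=O\big(\nu^{1/3}T\log^{2/3}(\nu T)+\nu^{2/3}\big)$$
*queries.*

The proof is in Appendix C.3.

**Comparison with quantum Hamiltonian descent.** Leng, Hickman, Li and Wu [16] proposed optimizing by Schrödinger dynamics, with a convergence proof modeled on the Lyapunov analysis of accelerated gradient flow [17]. Our energy in the moving frame is a function of that type. Chakrabarti et al. [18] analyzed the query cost of this approach and obtained $\tilde O(d^{3/2}(GR/\epsilon)^2)$. Dissipative quantum dynamics has also been proposed for optimization [19, 20].

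The new ingredient here is the retreating wall, together with estimate (7). It keeps the potential actually felt by the particle near $\nu^{1/3}$, although the particle's energy is of order $\nu$.

## 4 Quantum Convex Optimization

Penalizing the constraint, mollifying, and bisecting on the optimal value give the main theorem. The proofs for this section are in Appendix D.

**Theorem 4.1.** *Suppose Assumption 1.1 holds and $0<\epsilon\le GR$. Put $\kappa=GR/\epsilon$ and $\rho=\sqrt d\,G_1/G\le d$. A quantum algorithm returns $x\in\mathcal X$ with $f(x)\le f^*+\epsilon$, with probability at least $2/3$, using*
$$
\tilde O\big(\rho^{1/3}\kappa+\rho^{2/3}\big)
$$
*queries to an $\eta$-accurate evaluation oracle, for some $\eta=\tilde\Omega\big(\epsilon/(\rho\kappa+\rho^{4/3})\big)$.*

For $\rho=d$, the first term dominates exactly when $d\le\kappa^3$. In larger dimension, subgradient descent is already cheaper.

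**Corollary 4.2.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz in a known norm, and let $0<\epsilon\le1$. The following numbers of quantum evaluations suffice to minimize $f$ over the unit ball of that norm to error $\epsilon$:*

1. *$\tilde O(d^{\frac23-\frac2{3q}}/\epsilon+d^{\frac13+\frac2{3q}})$ for $\ell_q$ with $2\le q\le\infty$, and in particular $\tilde O(d^{2/3}/\epsilon)$ for $\ell_\infty$;*
2. *$\tilde O(d^{5/6}/\epsilon)$ for every norm.*

At $\epsilon=d^{-1/q}/3$, Proposition 2.4 demands $\Omega(d)$ classical first-order queries. Part 1 uses $\tilde O(d^{\frac23+\frac1{3q}})$ quantum evaluations. The separation is therefore polynomial for every $q\in[2,\infty]$.

**Corollary 4.3.** *Let a convex body $K$ lie between the Euclidean balls of radii $r$ and $R$ about the origin, and let $0<\epsilon\le1$. A linear function can be maximized over $K$ within a factor $1+\epsilon$ using $\tilde O(d^{1/3}R/(r\epsilon)+d^{2/3})$ quantum membership queries.*

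For $R/r\le\sqrt d$ and constant $\epsilon$, this improves the $\tilde O(d)$ bound of [4, 5] to $\tilde O(d^{5/6})$.

**Corollary 4.4.** *With the oracle of Definition 2.3, the conclusion of Theorem 4.1 holds with*
$$
\tilde O\Big(\big(\rho^{1/3}\kappa+\rho^{2/3}\big)\big(1+(\sigma/\eta)^{\frac p{2(p-1)}}\big)\Big)
$$
*queries.*

**Comparison with [9].** For $\sigma\le\eta$, Corollary 4.4 retains the full speedup and has no term of order $\kappa^2$. We have not optimized its dependence on larger $\sigma$.

Our oracle differs from the one behind (2), which returns gradients at a classically specified point. Some such change is necessary. At $\sigma=0$ that oracle can be implemented from a classical subgradient oracle, so Proposition 2.4 applies to it.

**Comparison with [2].** Garg et al. observed that the special family $\max_j z_jx_j$, with $z\in\{\pm1\}^d$, can be minimized with $O(\sqrt d)$ quantum queries by Belovs's group testing algorithm [21]. That method uses the known coordinate structure of the family. Theorem 4.1 gives a smaller speedup, but for all convex functions with the same Lipschitz bounds.

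## 5 Conclusion

Quantum algorithms can beat optimal classical first-order methods for nonsmooth convex optimization even when there is no noise to average. The $\Omega(\kappa^2)$ lower bound of [2] cannot be extended to $d\le\kappa^{3-c}$ for any $c>0$. Likewise, a lower bound nearly linear in $d$ cannot hold for $\kappa\le d^{2/3-c}$.

The exact complexity remains open. On the cube at constant accuracy it now lies between $\tilde\Omega(\sqrt d)$ [5] and $\tilde O(d^{2/3})$. We also leave open the Euclidean range $\kappa^3\le d\le\kappa^4$ and the gate complexity of `QWD`.

## References

1. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
2. A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. ITCS, 2021.
3. S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95, 2005.
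4. J. van Apeldoorn, A. Gilyén, S. Gribling and R. de Wolf. Convex optimization using quantum oracles. *Quantum* 4:220, 2020.
5. S. Chakrabarti, A. Childs, T. Li and X. Wu. Quantum algorithms and lower bounds for convex optimization. *Quantum* 4:221, 2020.
6. B. Augustino et al. Fast convex optimization with quantum gradient methods. 2025.
7. A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. arXiv:2308.01582.
8. A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
9. B. Luo, C. Liu, J. Allcock, S. Zhang and J. C. S. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492.
10. A. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
11. B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul and N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
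12. T. Lee, R. Mittal, B. Reichardt, R. Špalek and M. Szegedy. Quantum query complexity of state conversion. FOCS, 2011.
13. A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. 2023.
14. A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time complexity. *Quantum* 8, 2024.
15. E. B. Davies. Quantum stochastic processes. *Comm. Math. Phys.* 15, 1969.
16. J. Leng, E. Hickman, J. Li and X. Wu. Quantum Hamiltonian descent. 2023.
17. W. Su, S. Boyd and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *JMLR* 17, 2016.
18. S. Chakrabarti et al. On speedups for convex optimization via quantum dynamics. 2025.
19. Z. Chen, Y. Lu, H. Wang, Y. Liu and T. Li. Quantum Langevin dynamics for optimization. 2023.
20. Stochastic optimization via quantum Lindbladian descent. arXiv:2612.49759.
21. A. Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. *Comput. Complexity* 24, 2015.

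## A Discussion on the Quantum Oracles

The continuous registers of Section 3 give the algorithm no extra power. Appendix D.1 shows that queries are needed only in a region of polynomially bounded size, and only to inverse-polynomial accuracy. The query registers are therefore finite, with logarithmically many bits per coordinate, and there are finitely many oracles of the form in Definition 2.2.

For each such oracle and each step, expand the algorithm's state in the basis of the query registers. All the resulting workspace vectors span a finite-dimensional space. The intermediate unitaries, restricted to the states that occur, extend to unitaries on the query registers tensored with that space. The final measurement can be compressed to the same space. This gives an ordinary finite-dimensional query algorithm with the same output distribution.

## B Proofs for Section 2

### B.1 Proof of Proposition 2.4

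We follow [2]. Let $n=\min\{d,\lfloor(2\epsilon)^{-q}\rfloor\}$ and $f_z(x)=\max_{j\le n}z_jx_j$, with $z$ uniform in $\{\pm1\}^n$. The minimum over the ball is $-n^{-1/q}\le-2\epsilon$. An $\epsilon$-optimal point thus has $f_z(x)<0$ and determines $z$.

To answer a query, reveal the signs $z_j$ in decreasing order of $|x_j|$, stopping at the first $j$ with $z_jx_j\ge0$. This $j$ attains the maximum, so we may return the subgradient $z_je_j$. If there is no such $j$, all signs have been revealed.

Each new sign stops the scan with probability at least $1/2$. So a query reveals at most two new signs in expectation, and the others remain uniform. After $t$ queries, all signs are known with probability at most $2t/n$. The success probability is then at most $1/2+t/n$, which forces $t\ge n/6$. ∎

### B.2 Proof of Lemma 2.5

Fix a unit vector $\xi\in\mathcal H$. By (3), the assignment
$$\xi\oplus O_hA_h\mapsto\tau_h\oplus A_h$$
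preserves inner products. It extends to an isometry between the closed spans of the two families. Enlarge $\mathcal L$ by a separable infinite-dimensional summand on which $O_h$ is the identity. The isometry then extends to a unitary $S$ on $\mathcal H\oplus\mathcal L$ that is independent of $h$.

Work in $(\mathbb C^M\otimes\mathcal H)\oplus\mathcal L$ and put $e=M^{-1/2}\sum_j|j\rangle$. In round $j$, apply $O_h$ to $\mathcal L$, and then apply $S$ to $(|j\rangle\otimes\mathcal H)\oplus\mathcal L$. The $M$ rounds map
$$
(e\otimes\xi)\oplus\frac{A_h}{\sqrt M}\quad\text{to}\quad(e\otimes\tau_h)\oplus\frac{A_h}{\sqrt M}.
$$
Start instead from $(e\otimes\xi)\oplus0$. By unitarity, the final state is within $2\|A_h\|/\sqrt M$ of $(e\otimes\tau_h)\oplus0$. ∎

## C Proofs for Section 3

### C.1 Regularity and the overlap identity

The function $\phi(t\,h(w/t))$ is smooth. It is constant for $w$ outside a compact set, uniformly in $t\in[1,T]$. Consequently $W_n$, $\chi_n$ and their derivatives of any fixed order are bounded uniformly in $n,t,w$.

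The Dyson series for (6) therefore converges in the Sobolev space $H^2$, which contains $\psi_0$. From the last time in $r$ onward, $\Psi_t(r)$ is continuous in $H^2$ and continuously differentiable in $L^2$. It satisfies $\|\Psi_t(r)\|_{H^2}\le C_h^{|r|+1}$ for some finite constant $C_h$. Records of length $n$ have total measure at most $T^n/n!$, so all sums and integrals below converge absolutely.

Let hats denote the objects built from a second input $\hat h$. We will use sesquilinear forms $b_n(t;\cdot,\cdot)$ given by the inner product or by an energy. For such a form, put $b_r(t)=b_{|r|}(t;\hat\Psi_t(r),\Psi_t(r))$. Apply the fundamental theorem of calculus from the last time in $r$, and then integrate over records. This gives, in integrated form,
$$
\frac d{dt}\int b_r(t)\,dr=\int_{r\subset(1,t)}\Big[\dot b_r(t)+b_{|r|+1}\big(t;\hat\chi_{|r|}\hat\Psi_t(r),\chi_{|r|}\Psi_t(r)\big)\Big]dr. \tag{9}
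$$
The second term accounts for the records created at time $t$.

Take $b_n$ to be the $L^2$ inner product. The Laplacian terms cancel, and (9) becomes
$$
\frac d{dt}\langle\hat\Psi_t,\Psi_t\rangle=-\big\langle\hat\Psi_t,\big(Z+\overline{\hat Z}-\hat\chi\chi\big)\Psi_t\big\rangle. \tag{10}
$$
For $\hat h=h$ the right side vanishes. Thus $\|\Psi_t\|=1$.

By (8) and the definition of $U$,
$$
(O_hA_h)(t)=\Big(\frac{\Lambda-Z}{\sqrt{2\Lambda}}\,\Psi_t,\ \chi\Psi_t\Big).
$$
We also have the pointwise identity
$$
\frac{\overline{(\Lambda+\hat Z)}(\Lambda+Z)-\overline{(\Lambda-\hat Z)}(\Lambda-Z)}{2\Lambda}=Z+\overline{\hat Z}.
$$
Hence the right side of (10) equals
$$\langle(O_{\hat h}A_{\hat h})(t),(O_hA_h)(t)\rangle-\langle A_{\hat h}(t),A_h(t)\rangle .$$
Integrating over $[1,T]$ and using $\langle\hat\Psi_1,\Psi_1\rangle=1$ proves (3).

### C.2 Proof of Theorem 3.2

Define
$$
D=-i\nabla-\nu x^*,\qquad K=\frac{D\cdot D}{2\nu},\qquad E_n=K+W_n+\frac\Lambda8n,
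$$
and
$$
\mathcal E(t)=\int\langle\Psi_t(r),E_{|r|}\Psi_t(r)\rangle\,dr .
$$
The three terms of $E_n$ are nonnegative. They are the kinetic energy in the moving frame, the potential energy, and a charge for each retreat.

**Initial energy.** The function $\psi_0$ is real, and direct integration gives $\|\nabla\psi_0\|^2=\pi^2d/(3s^2)=\pi^2\nu^2/3$. So
$$\langle\psi_0,K\psi_0\rangle\le(\pi^2/6+1/2)\,\nu .$$
On the support of $\psi_0$ we have $v_0(1,w)\le0$, and hence $W_0\le\Lambda\le\nu$. Therefore $\mathcal E(1)\le3.2\,\nu$.

**Between retreats.** Fix a record of length $n$ and write $\psi=\Psi_t(r)$. For a real constant $c$, equation (6) reads
$$
\dot\psi=-i(E_n+c)\psi-x^*\!\cdot\nabla\psi-\tfrac12\chi_n^2\psi .
$$
Insert this into
$$\frac d{dt}\langle\psi,E_n\psi\rangle=\langle\psi,(\partial_tW_n)\psi\rangle+2\operatorname{Re}\langle E_n\psi,\dot\psi\rangle .$$
The first term of $\dot\psi$ contributes zero. The second generates translations, which preserve both the norm and the kinetic energy. By integration by parts, its contribution is $\int(x^*\!\cdot\nabla W_n)|\psi|^2$. Thus
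$$
\begin{aligned}
\frac d{dt}\langle\psi,E_n\psi\rangle
&=\int(\partial_tW_n+x^*\!\cdot\nabla W_n)|\psi|^2-\operatorname{Re}\langle E_n\psi,\chi_n^2\psi\rangle\\
&\le-\operatorname{Re}\langle E_n\psi,\chi_n^2\psi\rangle .
\end{aligned}\tag{11}
$$
The inequality follows from (4), because $W_n$ is a nondecreasing function of $t\,h(w/t)$.

**Retreats.** According to (9), we must add $\langle\chi_n\psi,E_{n+1}\chi_n\psi\rangle$ to (11). Expanding $D(\chi_n\psi)=\chi_nD\psi-i\psi\nabla\chi_n$ gives the standard localization formula
$$
\langle\chi_n\psi,K\chi_n\psi\rangle-\operatorname{Re}\langle K\psi,\chi_n^2\psi\rangle=\frac1{2\nu}\int\|\nabla\chi_n\|_2^2\,|\psi|^2 .
$$
We have $0\le(\ln\chi^2)'\le(k+1)\ln2\le2k$, so $0\le\chi'\le k\chi$. Also $\|\nabla_wv_n\|_2\le1/\delta$. By (5),
$$\frac{\|\nabla\chi_n\|_2^2}{2\nu}\le\frac\Lambda8\chi_n^2 .$$
Finally, $E_{n+1}-E_n=\Lambda/8-W_n/2$. Combining these facts,
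$$
\mathcal E'(t)\le\Big\langle\Psi_t,\ \chi^2\Big(\frac\Lambda4-\frac W2\Big)\Psi_t\Big\rangle. \tag{12}
$$

We bound the multiplier in (12) on three ranges.

- For $v\le-1$ we have $\chi^2\le2^{-k}\Lambda/2$. The multiplier is at most $2^{-k}\Lambda^2/8\le\nu/(8T)$, by (5).
- For $-1\le v\le0$ it is nonpositive.
- For $v\ge0$ we have $\chi^2\ge W/2$ and $\Lambda/4-W/2\le-W/4$. It is at most $-W^2/8$.

Integrating (12) therefore yields
$$
\mathcal E(T)+\frac18\int_1^T\big\|\mathbf 1\{W\ge\Lambda\}\,W\Psi_t\big\|^2dt\le3.2\,\nu+\frac\nu8\le4\nu. \tag{13}
$$
The region $W<\Lambda$ contributes at most $\Lambda^2T$ to the integral in (7). So (13) proves (7).

**The output.** Since $v\le2^v$, at time $T$ we have
$$
\phi(T\,h(w/T))-2=\delta(n+v_n)\le\frac{\Lambda n+W_n}{\nu}.
$$
The right side is nonnegative, and its expectation in $\Psi_T$ is at most $8\mathcal E(T)/\nu\le32$. If $T\,h(w/T)>400$, the left side is at least $398$. By Markov's inequality this has probability at most $32/398<0.1$. ∎

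### C.3 Proof of Theorem 3.4

Since $\chi^2\le W$, we have $|\Lambda+Z|^2\le2\Lambda^2+\frac32W^2$. By (7) and (8),
$$
\|A_h\|^2\le\Lambda T+\frac3{4\Lambda}(\Lambda^2T+32\nu)\le2\Lambda T+\frac{24\nu}\Lambda .
$$
With exact values of $h$, Lemma 2.5 therefore gives a final state within $1/20$ of $e\otimes\Psi_T$.

For inexact values, note that $|Z'|\le2k|Z|$ and $|\Lambda+Z|^2\ge\Lambda^2+|Z|^2$. These give
$$
|\alpha'|=\frac{2\Lambda|Z'|}{|\Lambda+Z|^2}\le2k,\qquad
|\beta'|\le|\beta|\Big(\frac{\chi'}\chi+\frac{|Z'|}{|\Lambda+Z|}\Big)\le3k .
$$
So $U$ is $4k$-Lipschitz in operator norm. An error of $\eta_0$ in $h$ changes $v_n$ by at most $T\eta_0/\delta$. It thus changes $O_h$ by at most $4kT\eta_0/\delta=1/(20M)$, and the $M$ applications add an error of at most $1/20$.

The final state is within $0.1$ of $e\otimes\Psi_T$. By Theorem 3.2, the success probability is at least $(\sqrt{0.9}-0.1)^2>2/3$. ∎

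## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Take $T=5000\kappa$ and $\nu=\max\{\rho,8\log(4T)\}$. Then $s=\sqrt d/\nu\le G/G_1$. Put $\eta=GR\eta_0$. Since $M/\delta=O(\nu T+\nu^{4/3})$, this $\eta$ has the size claimed. Also $\eta_0\le1/(80T)$, so $\eta\le\epsilon/12$.

**Removing the constraint.** The function $f$ is $1$-Lipschitz in the norm
$$N(x)=\max\{\langle g,x\rangle:\|g\|_2\le G,\ \|g\|_1\le G_1\}.$$
This norm satisfies $G\|x\|_\infty\le N(x)\le\min\{G\|x\|_2,G_1\|x\|_\infty\}$.

Let $\pi(x)$ be an $N$-nearest point of $\mathcal X$, and set $\bar f(x)=f(x)+2N(x-\pi(x))$. Then $\bar f$ is convex and $3$-Lipschitz in $N$, and
$$
\bar f(x)\ge f(\pi(x))+N(x-\pi(x)). \tag{14}
$$

**Testing a level $c$.** Put
$$h_0(y)=\frac{\bar f(Ry)-c}{3GR}-\eta_0 .$$
Let $h$ be the convolution of $h_0$ with a smooth probability density supported in the Euclidean ball of radius $\eta_0/2$. Then $|h-h_0|\le\eta_0/2$. One $\eta$-accurate value of $f$ therefore gives an $\eta_0$-accurate value of $h$.

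The function $h$ is smooth and convex, and it tends to infinity by (14). It satisfies $\|\nabla h\|_2\le1$ and $\|\nabla h\|_1\le G_1/G$.

Suppose $c\ge f^*$, and let $Rx^*$ be a minimizer in (1). Then $\|x^*\|_2\le1$ and $h(x^*)\le0$. Hence $h(0)\le1$, and $h\le2$ on $[-s,s]^d$. So $h$ is an instance of Problem 3.1. By Theorem 3.4 and (14), with probability at least $2/3$ the output $y$ of `QWD` satisfies
$$
f(\pi(Ry))\le c+3GR\Big(\frac{400}T+\frac32\eta_0\Big)\le c+\frac\epsilon4 .
$$

Run `QWD` $O(\log(2\kappa))$ times, and accept $c$ if some output has $\tilde f(\pi(Ry))\le c+\epsilon/3$. If $c\ge f^*$, the test accepts except with probability $1/(100\kappa)$. For any $c$, acceptance provides a feasible point of value at most $c+\epsilon/2$.

**Bisection.** Choose any $x_0\in\mathcal X$. The interval $[\tilde f(x_0)-3GR,\ \tilde f(x_0)+\eta]$ contains $f^*$. Test its midpoint, keeping the lower half on acceptance and the upper half on rejection. After $O(\log(2\kappa))$ tests, the length is at most $\epsilon/2$.

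With probability at least $2/3$, no level $c\ge f^*$ has been rejected, so the lower endpoint is at most $f^*$. We always hold a feasible point whose value exceeds the upper endpoint by at most $\epsilon/2$. That point is $\epsilon$-optimal. The total number of queries is $O(M\log^2(2\kappa))$.

Finally, every tested level is at most $f^*+3GR$. By (14), $h(y)>401$ whenever $N(Ry-\pi(Ry))\ge1300GR$. At such points $\phi(t\,h(y))$ is a known constant and no query is needed. This justifies the bounded query region used in Appendix A. ∎

### D.2 Proof of Corollary 4.2

For $\ell_q$, apply Theorem 4.1 with $G=1$, $G_1=d^{1/q}$ and $R=d^{1/2-1/q}$, so that $\rho=d^{1/2+1/q}$.

For a general norm, John's theorem provides coordinates in which its unit ball lies between the Euclidean balls of radii $1$ and $\sqrt d$. Apply Theorem 4.1 with $G=1$, $R=\sqrt d$ and $\rho=d$. ∎

### D.3 Proof of Corollary 4.3

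Let $u$ be a unit vector and $V=\max_{x\in K}\langle u,x\rangle\in[r,R]$. The gauge $p_K(x)=\inf\{t>0:x\in tK\}$ is convex and $1/r$-Lipschitz. Bisection evaluates it to the required accuracy with logarithmically many membership queries.

One of the values $\gamma=2^jr\le R$ satisfies $\gamma\le V\le2\gamma$. For this $\gamma$, the minimum of $p_K$ over $\{x:\|x\|_2\le R,\ \langle u,x\rangle=\gamma\}$ is $\gamma/V\ge1/2$.

Use Theorem 4.1 to find an $\epsilon/4$-optimal point $x$. Divide it by an upper estimate of $p_K(x)$ that is accurate to $\epsilon/4$. The result lies in $K$ and has objective value at least $\gamma/(\gamma/V+\epsilon/2)\ge V/(1+\epsilon)$. Try every $\gamma$ and keep the best result. ∎

### D.4 Proof of Corollary 4.4

We use the scalar case of [9, Theorem 3.4]. Given a quantum sampling oracle for a variable with $p$-th central moment at most $\sigma^p$, it estimates the mean to error $\eta$ with failure probability $\gamma$. It uses $1+(\sigma/\eta)^{p/(2p-2)}$ queries, up to factors polylogarithmic in $2+\sigma/\eta$ and $1/\gamma$.

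To apply $O_h$, run this estimator coherently on fresh ancillas, controlled on the query point. Apply $U$ using the estimate, and then reverse the estimator. On any unit input, the result is within $1/(20M)+2\sqrt\gamma$ of the ideal one with clean ancillas.

Taking $\gamma=(200M)^{-2}$ raises the total error in Appendix C.3 from $0.1$ to $0.11$, and $(\sqrt{0.9}-0.11)^2>2/3$. The same estimator handles the evaluations used in the bisection, with negligible total failure probability. ∎
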